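\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CH}{\mathcal C_H}
\newcommand{\CI}{\mathcal C_\infty}
\newcommand{\F}{\mathcal F}
\newcommand{\MR}{\mathfrak R_T}
\newcommand{\Reg}{\operatorname{Reg}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Sharp Regret for Online Storage Control\\
with Finite Capacity and Nonlinear Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a scalar store with adversarial arrivals and convex costs,
where no withdrawal may exceed the available stock. Let $T\ge3$ be the
horizon, $\alpha\in(0,1]$ the retention coefficient, $L_x,L_u\ge0$ the
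state and action Lipschitz constants, and $M=\min\{T,(1-\alpha)^{-1}\}$.
Asgari and Neely found the minimax regret $\Theta(\sqrt T M^{3/2})$
against simplex disturbance-action policies, assuming fixed positive
cost constants, $\alpha\in[1/2,1)$, and no overflow. For the same
benchmark with memory $H$, we determine the rate in all five
parameters. With $K=\min\{H,M\}$, it is
\[
\Theta\Bigl(\alpha\sqrt T\Bigl[L_xM^{3/2}
+L_u\bigl(K/\sqrt M+\sqrt{1+\log K}\bigr)\Bigr]\Bigr).
\]
We then allow overflow at any capacity $B\ge1$ and compete with every
feedback rule whose withdrawal and remaining stock are nondecreasing in
the state. With $S=\min\{B,M\}$, the minimax regret against this
nonparametric class is
\[
\Theta\Bigl(\alpha\sqrt T\bigl[L_xS\sqrt M+L_u\sqrt S\bigr]\Bigr),
\]
with or without convexity of the costs. All implied constants are
absolute. In particular, the earlier rate is attainable at every
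capacity against the union of the two classes.
\end{abstract}

\section{Introduction}

The operator of a store cannot change allocation rules at will. A new
rule may call for stock that the old rule has already spent, and the
shortfall lasts until leakage or fresh arrivals remove it. The price of
learning therefore depends on how long stock is retained, on how much
can be held, and on whether costs respond to the stock or to the
withdrawals.

We measure this price by regret against the best fixed policy, run from
the start on the same arrivals and costs. Let $\tau=(1-\alpha)^{-1}$ and
$M=\min\{T,\tau\}$. Asgari and Neely~\cite{cumulative} proved that the
minimax regret against simplex disturbance-action control (SDAC)
policies is $\Theta(\sqrt T M^{3/2})$. Their theorem takes
$\alpha\in[1/2,1)$ and treats $L_x,L_u>0$ as fixed; they note that it
does not settle the joint dependence on these constants. It also
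requires a store that never fills, and its comparators are linear in
the arrivals.

The first contribution of this paper is the minimax rate for the SDAC
benchmark, uniformly in $T,\alpha,H,L_x,L_u$
(Theorems~\ref{thm:sdac} and~\ref{thm:minimax}). It is of order
\begin{equation}
\label{eq:rateH}
\Phi_H=\alpha\sqrt T\left[L_xM^{3/2}
+L_u\left(\frac K{\sqrt M}+\sqrt{1+\log K}\right)\right],
\qquad K=\min\{H,M\}.
\end{equation}
Thus the power $M^{3/2}$ comes from state costs alone. For action
costs, the bounds in~\cite{cumulative} place the coefficient of
$\alpha L_u\sqrt T$ between orders $1$ and $M^{3/2}$. The true
coefficient is at most of order $\sqrt M$, and it depends on the memory
in two different ways. A deterministic controller attains the rate by
placing a value on reserve stock, so that clipping a withdrawal pays
for itself.

The second contribution is the minimax rate with overflow, against all
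monotone feedback rules (Theorems~\ref{thm:feedback}
and~\ref{thm:minimax}). For capacity $B$ it is of order
\begin{equation}
\label{eq:rateF}
\Phi_\F=\alpha\sqrt T\left[L_xS\sqrt M+L_u\sqrt S\right],
\qquad S=\min\{B,M\}.
\end{equation}
The class contains all fixed-fraction, threshold, and constant-rate
rules, and it can outperform every SDAC policy by an amount linear in
$T$. Nevertheless, up to an absolute constant, competing with the whole
class is no harder than competing with four constant-rate rules. For a
lossless battery with $B\le T$ and action costs, the rate is
$L_u\sqrt{BT}$. Corollary~\ref{cor:union} gives regret
$O(\alpha(L_x+L_u)M\sqrt{ST})$ against both classes together. Since
$S\le M$, the upper bound of~\cite{cumulative} survives overflow,
nonconvex costs, and the addition of these nonlinear comparators.

The dynamics are known throughout, and each cost function and each
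arrival, including any part that overflows, is revealed after the
action. The first controller solves a concave maximization in
$\min\{H,T\}$ variables per round, which is more expensive than the
$O(H)$ update in~\cite{cumulative}. The second is randomized, is
analyzed for inputs fixed before play, and is not computationally
efficient. We do not determine the rate against SDAC policies when
$B$ is much smaller than $M$.

\subsection{Related work}

The model without overflow, the SDAC class, and online clipping are due
to Asgari and Neely~\cite{sdac}. Their later paper~\cite{cumulative} is
the closest work. We take from it the decay-weighted quadratic geometry
of cumulative allocation fractions. Our state-cost lower bound is its
block construction, adapted to finite capacity, and our bound for small
parameter values is a variant of the independent-sign argument
in~\cite{sdac}. The reserve controller, the analysis of monotone rules,
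and the three action-cost constructions are the additions made here.

Disturbance-action policies were developed by Agarwal
et al.~\cite{agarwal}, and Kumar, Dean, and Kleinberg~\cite{kumar} give
worst-case rates for losses with unbounded memory. Xu~\cite{xu} competes
with general policy classes in linear systems by tracking
counterfactual trajectories and charging each switch a recovery cost.
Our second controller follows this plan. Xu's converse assumes
unconstrained inputs and holds up to a system-dependent factor, whereas
the dependence on the system is our subject. Xu also shows that
learning over many disturbance ages can cost a factor $\sqrt{\log T}$,
which parallels the last term of~\eqref{eq:rateH}.

For a finite set of $N$ policies, Geulen, V\"ocking, and
Winkler~\cite{geulen} obtain $O(\sqrt{BT\log N})$ regret in a buffering
problem by sampling lazily from exponential weights. Nakamura, Ito, and
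Ishii~\cite{nakamura} use lazy sampling for finitely many stable
controllers of a nonlinear system with nonconvex costs. We use the same
sampling device. To handle an infinite class without a logarithmic
loss, we arrange exponential-weights learners in a tree, as in the
algorithmic chaining of Gaillard and Gerchinovitz~\cite{gaillard} and
Cesa-Bianchi et al.~\cite{chaining}. Learning with movement costs on
trees is studied by Koren, Livni, and Mansour~\cite{koren}. The main
work here lies in constructing the tree, since rules that are uniformly
close can have distant trajectories when leakage is slow.

In energy harvesting with a finite battery and independent, identically
distributed arrivals, Shaviv and \"Ozg\"ur~\cite{shaviv} show that
fixed-fraction rules are nearly optimal. Yang and Chen~\cite{yang} find
a nonlinear rule with strictly better worst-case performance, which
motivates a nonlinear benchmark. Lyapunov functions centered at a
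positive storage level are a standard means of protecting
availability~\cite{huang}. Our reserve penalty is of this kind, but it
is evaluated separately for each comparator.

Several tools in the analysis are classical. Lemma~\ref{lem:fast} is a
queueing form of the one-sided Hardy--Littlewood maximal inequality.
Controlling trajectories through a product bound such
as~\eqref{eq:near} is familiar from monotone evolution
equations~\cite{vladimirov}. Corollary~\ref{cor:union} uses a
discounted form of the Lipschitz property of two-sided
reflection~\cite{kruk}, and the logarithmic lower bound uses staged
halving as in~\cite{bendavid}. We prove the versions that we need.

\section{Model and feedback}
\label{sec:model}

Let $[a]_+=\max\{a,0\}$. The notation $a\lesssim b$ means $a\le Cb$ for
an absolute constant $C$. Empty sums vanish, and $w_t=0$ for $t\le0$.

The known parameters are $T\ge3$, $\alpha\in(0,1]$, $B\in[1,\infty]$,
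and $L_x,L_u\ge0$. We assume $L_x+L_u>0$, since otherwise regret is
zero. The state $x_t$, withdrawal $u_t$, residual $z_t$, and arrival
$w_t\in[0,1]$ satisfy
\begin{equation}
\label{eq:dynamics}
x_1=0,\qquad 0\le u_t\le\alpha x_t,\qquad z_t=\alpha x_t-u_t,\qquad
x_{t+1}=\min\{B,z_t+w_t\}.
\end{equation}
With $\tau=\infty$ when $\alpha=1$, put $M=\min\{T,\tau\}$ and
$S=\min\{B,M\}$. Then
\[
1\le S\le M\le T,\qquad 1-\alpha\le\frac1M,\qquad
\sum_{j=0}^{T-1}\alpha^j\le M.
\]
By induction, $z_t+w_t\le\sum_{j=0}^{t-1}\alpha^j\le M$ for $t\le T$.
We therefore replace $B$ by $S$ in~\eqref{eq:dynamics}. If $B\ge M$,
nothing overflows and the dynamics are those of~\cite{cumulative}.

In round $t$ the controller chooses $u_t$ from past observations and
private randomness. It then sees $w_t$ and the function $c_t$, and pays
$c_t(x_t,u_t)$. On $\{(x,u):0\le x\le S,\ 0\le u\le\alpha x\}$, costs
obey
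\begin{equation}
\label{eq:lipschitz}
|c_t(x,u)-c_t(x',u')|\le L_x|x-x'|+L_u|u-u'|.
\end{equation}
An input sequence is \emph{admissible} if, in addition, each $c_t$ is
convex and a subgradient $(\zeta_t^x,\zeta_t^u)$ with
$|\zeta_t^x|\le L_x$ and $|\zeta_t^u|\le L_u$ can be queried at every
point of this set.

A \emph{policy} $\pi$ is a deterministic feasible rule whose action
depends only on earlier arrivals. Its trajectory is denoted by
$x_t(\pi),u_t(\pi),z_t(\pi)$ and its total cost by $J_T(\pi)$. Let
$J_T^{\mathrm{on}}$ be the controller's total cost. For a class $\Pi$,
define
\[
\Reg_T(\Pi)=J_T^{\mathrm{on}}-\inf_{\pi\in\Pi}J_T(\pi),
\qquad
\MR(\Pi)=\inf_{\mathcal A}\sup_{(w_t,c_t)}\E_{\mathcal A}[\Reg_T(\Pi)].
\]
Here $\mathcal A$ ranges over causal feasible controllers, possibly
randomized, and the inputs range over admissible sequences fixed in
advance.

\section{Policy classes}
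\label{sec:policies}

For $1\le H\le\infty$, the SDAC class $\CH$ is indexed by the vectors
$m\in\R_+^H$ with $\sum_i m_i\le1$. Put $m_i=0$ for $i>H$, let
$y_j=\sum_{i\le j}m_i$, and define
\[
\widehat u_t(m)=\sum_{j=1}^{t-1}\alpha^jm_jw_{t-j},
\qquad
\widehat z_t(m)=\sum_{j=1}^{t-1}\alpha^j(1-y_j)w_{t-j}\ge0.
\]
Adding the sums gives
\begin{equation}
\label{eq:free}
\widehat z_t(m)+\widehat u_t(m)
=\alpha\bigl(\widehat z_{t-1}(m)+w_{t-1}\bigr).
\end{equation}
Policy $m$ withdraws $\min\{\widehat u_t(m),\alpha x_t(m)\}$. If
$B\ge M$, induction using~\eqref{eq:free} shows that
$u_t(m)=\widehat u_t(m)$ and $z_t(m)=\widehat z_t(m)$. In that case
$\CH$ is exactly the benchmark of~\cite{sdac,cumulative}. Replacing $H$
by $\min\{H,T\}$ changes neither the trajectories nor $K=\min\{H,M\}$,
so we take $H\le T$ in the proofs.

The \emph{monotone feedback class} $\F$ consists of the rules
$u_t=\pi(x_t)$ with
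\begin{equation}
\label{eq:monotone}
\pi(0)=0,\qquad 0\le\pi(x')-\pi(x)\le\alpha(x'-x)
\quad\text{for }0\le x\le x'\le S.
\end{equation}
Equivalently, the withdrawal and the residual are both nonnegative and
nondecreasing in the state. Examples are the fixed fractions $kx$ with
$0\le k\le\alpha$, the threshold rules $[\alpha x-s]_+$ with $s\ge0$,
all feasible nondecreasing concave rules, and the constant-rate rules
\[
\pi^\theta(x)=\min\{\alpha x,\theta\},\qquad\theta\ge0.
\]
The rule $\pi^0$ never withdraws. The rule $\pi^1$ has $x_t=w_{t-1}$
and $z_t=0$. They have the same trajectories as $m=0$ and
$m=(1,0,\ldots)$, so we regard them as members of every $\CH$.

The class $\F$ can be a much stronger benchmark than $\CI$. Let
$\alpha<1$ and $B=\infty$. Take arrivals $1/2$ in the first half of the
horizon and $1$ in the second, with $c_t(x,u)=|u-\alpha/2|$. The rule
$\pi^{\alpha/2}$ pays nothing after round one. In the two halves, the
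actions of an SDAC policy approach $\gamma/2$ and $\gamma$
geometrically, where $\gamma=\sum_i\alpha^im_i$. Since
$|\gamma/2-\alpha/2|+|\gamma-\alpha/2|\ge\alpha/4$, it pays at least
$\alpha T/8-O(\tau)$.

For $\pi\in\F$, define the residual map $f_\pi(x)=\alpha x-\pi(x)$ and
extend it as a constant beyond $S$. It is nondecreasing and
$\alpha$-Lipschitz. The \emph{outflow} $h_\pi(x)=x-f_\pi(x)$, which is
withdrawal plus leakage on $[0,S]$, is nondecreasing and $1$-Lipschitz.
For $\lambda\in[0,1]$, let $g_\pi(\lambda)\in[0,2S]$ be the least
solution of $h_\pi(x)=\lambda$. Since
$f_\pi(g_\pi(\lambda))=g_\pi(\lambda)-\lambda$,
\begin{equation}
\label{eq:pivot}
-[g_\pi(\lambda)-x]_+\le f_\pi(x)-g_\pi(\lambda)+\lambda
\le[x-g_\pi(\lambda)]_+.
\end{equation}
A \emph{window} is an interval of at most $2M$ rounds whose arrivals sum
to at most $2S$.

\begin{lemma}[Large outflows are rare]
\label{lem:fast}
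Let $\bar h_t=\sup_{\pi\in\F}h_\pi(x_t(\pi))$. Then $\bar h_t\le1$, and
the $j$th largest value of $\bar h_t$ in any window is at most $4S/j$.
\end{lemma}

\begin{proof}
Along the trajectory of $\pi$, we have
$x_{t+1}\le x_t+w_t-h_\pi(x_t)$. Hence
$h_\pi(x_{t+1})\le\max\{h_\pi(x_t),w_t\}$, which gives $\bar h_t\le1$.

For $\lambda\in(0,1]$, put
$Y_t=\sup_\pi[x_t(\pi)-g_\pi(\lambda)]_+\le S$. By~\eqref{eq:pivot},
$Y_{t+1}\le[Y_t+w_t-\lambda]_+$, and so
$\lambda\mathbf1\{Y_{t+1}>0\}\le Y_t-Y_{t+1}+w_t$. Summation shows that
a window has at most $1+3S/\lambda\le4S/\lambda$ rounds with $Y_t>0$.
These include all rounds with $\bar h_t>\lambda$.
\end{proof}

\section{Reserve-based and hierarchical control}
\label{sec:controllers}

\subsection{Committed stock and weighted geometry}

In this subsection and the next, $B\ge M$. The part of its residual that
policy $m\in\CH$ is scheduled to withdraw later is
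\[
k_t(m)=\sum_{j=1}^{H-1}\alpha^j(y_H-y_j)w_{t-j}\ge0.
\]
It satisfies
$k_t(m)+\widehat u_t(m)=\alpha(k_{t-1}(m)+y_Hw_{t-1})$. With $z_0=0$,
define the controller's state error and surplus relative to $m$ by
\[
e_t(m)=z_t-\widehat z_t(m)=x_{t+1}-x_{t+1}(m),
\qquad s_t(m)=z_t-k_t(m).
\]
Both are affine in $m$. Since $z_t+u_t=\alpha(z_{t-1}+w_{t-1})$ and
$y_H\le1$,
\begin{equation}
\label{eq:errors}
e_t(m)=\alpha e_{t-1}(m)+\widehat u_t(m)-u_t,
\qquad
s_t(m)\ge\alpha s_{t-1}(m)+\widehat u_t(m)-u_t.
\end{equation}
Using the partial sums $y_j$ of an arbitrary $m\in\R^H$, define the
quadratic forms
\[
Q_x(m)=\alpha M\sum_{j=1}^{T-1}\alpha^jy_j^2,
\qquad
Q_u(m)=\alpha K\sum_{j=1}^{H-1}\alpha^j(y_H-y_j)^2.
\]
On $\CH$ they are at most $\alpha^2M^2$ and $\alpha^2K^2$. For
$0\le t\le T$, Cauchy--Schwarz gives
\begin{equation}
\label{eq:geometry}
(e_t(m)-e_t(m'))^2\le Q_x(m-m'),
\qquad
(s_t(m)-s_t(m'))^2\le Q_u(m-m').
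\end{equation}
Let $\Lambda=1+\log K$ and $p=1+1/\Lambda$. For $1<p\le2$, the function
$\|m\|_p^2/(2(p-1))$ is $1$-strongly convex with respect to
$\|\cdot\|_p$~\cite{ball}. The conjugate exponent is $\Lambda+1$, and
$\sum_{j=0}^{H-1}\alpha^j\le K$, so H\"older's inequality gives
\begin{equation}
\label{eq:holder}
|\widehat u_t(\nu)|\le\alpha K^{1/(\Lambda+1)}\|\nu\|_p
\le3\alpha\|\nu\|_p,\qquad\nu\in\R^H.
\end{equation}

\subsection{Reserve controller}

Set
\[
\rho_x=\frac{\alpha M^{3/2}}{\sqrt T},\qquad
\rho_u=\alpha K\sqrt{\frac MT},\qquad
\kappa_x=\frac{L_xM}{\rho_x},\qquad
\kappa_u=\frac{L_u}{\rho_u},
\]
and let $G_0=3\alpha(L_xM+2L_u)$ and $\eta=\sqrt{\Lambda/T}/G_0$. With
$a_t=L_x\sum_{j=0}^{T-t-1}\alpha^j$, define the nonnegative convex
penalties
\[
\phi_t(e)=a_t\sqrt{e^2+\rho_x^2},
\qquad
\psi(s)=L_u\int_s^\infty\min\{1,[1-r/\rho_u]_+\}\,dr.
\]
The function $\phi_t$ is $L_xM$-Lipschitz and has a
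$\kappa_x$-Lipschitz derivative. The function $\psi$ is nonincreasing
and $L_u$-Lipschitz, and has a $\kappa_u$-Lipschitz derivative. Its
slope is $-L_u$ at nonpositive surplus, and it vanishes once the surplus
reaches $\rho_u$.

After round $t$, the controller queries a subgradient at its actual pair
$(x_t,u_t)$ and forms
\begin{align*}
R_t(m)&=\sum_{r=1}^t\bigl[\zeta_r^xe_{r-1}(m)
+\zeta_r^u(u_r-\widehat u_r(m))\bigr],\\
\Psi_t(m)&=R_t(m)+\phi_t(e_t(m))+\psi(s_t(m))
-\kappa_xQ_x(m)-\kappa_uQ_u(m)-\frac\Lambda{2\eta}\|m\|_p^2.
\end{align*}
The same formulas define $\Psi_0$. The action in round $t$ is given by
\begin{equation}
\label{eq:reserve}
m^t=\argmax_{m\in\CH}\Psi_{t-1}(m),
\qquad u_t=\min\{\widehat u_t(m^t),\alpha x_t\}.
\end{equation}
This rule is causal and feasible. By~\eqref{eq:geometry}, the functions
$\phi_t(e_t(\cdot))-\kappa_xQ_x/2$ and $\psi(s_t(\cdot))-\kappa_uQ_u/2$
are concave. Hence $\Psi_t$ is strongly concave, and first-order
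optimality gives, for $m\in\CH$ and $\nu=m-m^t$,
\begin{equation}
\label{eq:concavity}
\Psi_{t-1}(m)\le\Psi_{t-1}(m^t)-\frac{\kappa_x}2Q_x(\nu)
-\frac{\kappa_u}2Q_u(\nu)-\frac{\|\nu\|_p^2}{2\eta}.
\end{equation}

\subsection{Following a changing policy}

Now let $B\ge1$ be arbitrary. To \emph{follow} a sequence of policies
$\pi_1,\ldots,\pi_{T+1}$ is to use the feasible action
\begin{equation}
\label{eq:follow}
u_t=[\alpha x_t-z_t(\pi_t)]_+,
\qquad\text{so that}\qquad z_t=\min\{\alpha x_t,z_t(\pi_t)\}.
\end{equation}
Under this rule, arrivals as well as leakage erase a shortfall. The
following weights record both effects:
\[
\omega_{s,t}=5\exp\left(-\frac12\sum_{r=s+1}^{t-1}
\left(\frac{w_r}S+\frac1M\right)\right)\quad(s<t),
\qquad
N_s=1+\sum_{t=s+1}^T\omega_{s,t}.
\]

\begin{lemma}[Tracking and recovery]
\label{lem:tracking}
The rule~\eqref{eq:follow} has the following properties.
\begin{enumerate}
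\item[(a)] If all $\pi_t$ lie in a finite set, then $x_t$ lies between
the least and greatest values of $x_t(\pi)$ on that set.
\item[(b)] $\sum_{t=1}^T|u_t-u_t(\pi_t)|
\le\sum_{t=1}^T|x_{t+1}(\pi_{t+1})-x_{t+1}(\pi_t)|$.
\item[(c)] Two runs that follow the same policies in rounds
$s+1,\ldots,t-1$ satisfy
$|x_t-x_t'|\le\omega_{s,t}|x_{s+1}-x'_{s+1}|$.
\item[(d)] $N_s\le16M$. If nonnegative numbers $b_s$ sum to at most $b$
on every window, then $\sum_{s=1}^TN_sb_s\le16Tb$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x_t\ge x_t(\pi)$ for some $\pi$ in the set, then
$\alpha x_t\ge z_t(\pi)$. Thus $z_t$ lies between the least and greatest
residuals on the set. This proves (a) by induction.

For (b), put $d_t=|x_t-x_t(\pi_t)|$. The expressions for $u_t$ and $z_t$
in~\eqref{eq:follow} are nondecreasing in $x_t$, sum to $\alpha x_t$,
and equal $u_t(\pi_t)$ and $z_t(\pi_t)$ when $d_t=0$. Hence
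$|u_t-u_t(\pi_t)|+|z_t-z_t(\pi_t)|=\alpha d_t$, and
\[
d_{t+1}+|u_t-u_t(\pi_t)|\le d_t+|x_{t+1}(\pi_{t+1})-x_{t+1}(\pi_t)|.
\]
Sum this inequality, using $d_1=0$.

For (c), let $j=t-s-1$. The common transition maps are nondecreasing and
$\alpha$-Lipschitz. It therefore suffices to prove
$\alpha^j\le\omega_{s,t}$ when $x_t<x_t'$. In that case the lower run
neither withdraws nor reaches capacity in these transitions, because
either event would merge the runs. Thus
$w_r=x_{r+1}-\alpha x_r\le x_{r+1}-x_r+S/M$, and the sum defining
$\omega_{s,t}$ is at most $1+2j/M$. It follows that
$\omega_{s,t}\ge\exp(1-j/M)$. This is at least $\alpha^j$ if $M=\tau$,
and at least $1$ if $M=T$.

For (d), a geometric series gives $N_s\le1+5(1+2M)\le16M$. Next fix $t$
and group the rounds $s<t$ by the integer part of the sum defining
$\omega_{s,t}$. Each group is an interval with at most $M+1$ rounds and
total arrival at most $S+1$, hence a window. Therefore
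$\sum_{s<t}\omega_{s,t}b_s\le5b\sum_{i\ge0}\exp(-i/2)\le15b$. Sum over
$t$ and add $\sum_sb_s\le Tb$.
\end{proof}

\subsection{Hierarchical controller}

For a set $\Pi$ of policies, let $D_t(\Pi)$ and $U_t(\Pi)$ be the
diameters of $\{x_t(\pi):\pi\in\Pi\}$ and $\{u_t(\pi):\pi\in\Pi\}$. Put
$G_t=L_xD_t+L_uU_t$ and define the \emph{width}
\begin{equation}
\label{eq:width}
V(\Pi)=\sup_{(w_t)}\sum_{t=1}^T
G_t(\Pi)\bigl[G_t(\Pi)+(L_xN_t+L_u)D_{t+1}(\Pi)\bigr].
\end{equation}
These quantities are nondecreasing in $\Pi$. By
Lemma~\ref{lem:tracking}(d),
\begin{equation}
\label{eq:crude}
D_t,U_t\le\epsilon\text{ for all rounds and arrivals}
\quad\Longrightarrow\quad
V\le17TM(L_x+L_u)^2\epsilon^2.
\end{equation}
Every set satisfies this hypothesis with $\epsilon=\alpha S$, since
actions and residuals lie in $[0,\alpha S]$.

The controller is built from finite partitions
$\mathcal P_0=\{\Pi\},\mathcal P_1,\ldots$, each refining the previous
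one, and numbers $V_k>0$ bounding the widths of the cells of
$\mathcal P_k$. The cells down to a depth $k_*$ form a tree. Identify
each leaf with one policy in its cell. For a node $v$, compute $D_t(v)$
and $G_t(v)$ over the leaves below it. Set
\[
\eta_k=\frac1{5(k+1)}\sqrt{\frac{\log(2|\mathcal P_{k+1}|)}{V_k}},
\qquad\gamma_k=\frac1{6(k+1)^2}.
\]

Each internal node $v$ keeps a distribution $\mu_t^v$ on its children,
initially uniform. After round $t$, each node receives a charge
\[
A_t(v)=F_t(v)+L_xE_t(v)+L_uZ_t(v),
\]
whose terms account for policy cost, state error, and switching. They
are computed from the leaves upward. A leaf $\pi$ has
$F_t=c_t(x_t(\pi),u_t(\pi))$ and $E_t=Z_t=0$. An internal node $v$ of
depth $k$ first updates
\begin{equation}
\label{eq:hedge}
\mu_{t+1}^v(i)\propto
\begin{cases}
\mu_t^v(i)\exp(-\eta_kA_t(i)),&\eta_kL_uD_{t+1}(v)\le\gamma_k,\\
\mu_t^v(i),&\text{otherwise}.
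\end{cases}
\end{equation}
With $q_t(v)=\frac12\|\mu_{t+1}^v-\mu_t^v\|_1$, it then sets
\begin{align*}
F_t(v)&=\sum_i\mu_t^v(i)F_t(i),\qquad
Z_t(v)=\sum_i\mu_t^v(i)Z_t(i)+q_t(v)D_{t+1}(v),\\
E_t(v)&=\min\Bigl\{D_t(v),\ \sum_i\mu_t^v(i)E_t(i)
+\sum_{s<t}\omega_{s,t}q_s(v)D_{s+1}(v)\Bigr\}.
\end{align*}
All these numbers are deterministic functions of the revealed inputs.

Each internal node also maintains a selected child $i_t^v$ with law
$\mu_t^v$. It moves by maximal coupling, so that
$\Pr(i_{t+1}^v\ne i_t^v)=q_t(v)$, and different nodes use independent
randomness. Let $\pi_t^v$ be the leaf reached from $v$ through selected
children. The controller follows the sequence $\pi_t^{\mathrm{root}}$.

\section{Regret guarantees}
\label{sec:upper}

\begin{theorem}[SDAC regret bound]
\label{thm:sdac}
If $B\ge M$, the controller~\eqref{eq:reserve} satisfies
$\Reg_T(\CH)\le6\Phi_H$ on every admissible sequence.
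\end{theorem}

\begin{theorem}[Monotone feedback regret bound]
\label{thm:feedback}
For every $B\in[1,\infty]$, there is a hierarchical controller with
$\E[\Reg_T(\F)]\lesssim\Phi_\F$ on every fixed sequence
satisfying~\eqref{eq:lipschitz}. The costs need not be convex.
\end{theorem}

The first proof bounds the growth of $\max_m\Psi_t(m)$. The second
reduces regret to the widths of the partitions and then constructs
partitions of small width.

\subsection{Analysis of the reserve controller}

\begin{lemma}[One-step growth]
\label{lem:growth}
For $1\le t\le T$,
\[
\max_{\CH}\Psi_t\le\max_{\CH}\Psi_{t-1}
+L_x\rho_x+\frac{L_u\rho_u}M+\frac{\eta G_0^2}2.
\]
\end{lemma}

\begin{proof}
Fix $m\in\CH$. Write $\nu=m-m^t$, $e=e_{t-1}(m)$, and $s=s_{t-1}(m)$.
Let $d=\widehat u_t(m^t)-u_t\ge0$ be the clipped amount, so that
$\widehat u_t(m)-u_t=d+\widehat u_t(\nu)$. By~\eqref{eq:errors},
\eqref{eq:holder}, and the monotonicity of $\psi$,
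\begin{equation}
\label{eq:increment}
\begin{aligned}
\Psi_t(m)-\Psi_{t-1}(m)\le{}&
L_x|e|+\phi_t(\alpha e+d)-\phi_{t-1}(e)\\
&+L_ud+\psi(\alpha s+d)-\psi(s)+G_0\|\nu\|_p.
\end{aligned}
\end{equation}

If $d>0$, then $z_t=0$, so $e_t(m^t)\le0$ and $s_t(m^t)\le0$.
Equations~\eqref{eq:errors} and~\eqref{eq:geometry} then give
$\alpha e+d\le\sqrt{Q_x(\nu)}$ and $\alpha s+d\le\sqrt{Q_u(\nu)}$.
Integrating $\phi_t'(r)\le\kappa_x[r]_+$ and
$L_u+\psi'(r)\le\kappa_u[r]_+$ yields
\[
\phi_t(\alpha e+d)\le\phi_t(\alpha e)+\frac{\kappa_x}2Q_x(\nu),
\qquad
L_ud+\psi(\alpha s+d)\le\psi(\alpha s)+\frac{\kappa_u}2Q_u(\nu).
\]
Both inequalities also hold when $d=0$.

Next, $a_{t-1}=L_x+\alpha a_t$, $(1-\alpha)a_t\le L_x$, and
$\psi(0)=L_u\rho_u/2$. Convexity therefore gives
\begin{align*}
L_x|e|+\phi_t(\alpha e)
&\le L_x|e|+\alpha\phi_t(e)+(1-\alpha)a_t\rho_x
\le\phi_{t-1}(e)+L_x\rho_x,\\
\psi(\alpha s)&\le\alpha\psi(s)+(1-\alpha)\psi(0)
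\le\psi(s)+L_u\rho_u/M.
\end{align*}
Insert these bounds in~\eqref{eq:increment} and
add~\eqref{eq:concavity}. The terms in $Q_x$ and $Q_u$ cancel, and
$G_0\|\nu\|_p-\|\nu\|_p^2/(2\eta)\le\eta G_0^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdac}]
Convexity of the costs gives $J_T^{\mathrm{on}}-J_T(m)\le R_T(m)$. Also,
$\Psi_0\le L_xM\rho_x+L_u\rho_u\le T(L_x\rho_x+L_u\rho_u/M)$. The
penalties are nonnegative, so Lemma~\ref{lem:growth} implies
\begin{align*}
R_T(m)&\le2T\left(L_x\rho_x+\frac{L_u\rho_u}M\right)
+\kappa_x\alpha^2M^2+\kappa_u\alpha^2K^2
+\frac{\eta TG_0^2}2+\frac\Lambda{2\eta}\\
&=3\alpha\sqrt T\left(L_xM^{3/2}+\frac{L_uK}{\sqrt M}
+(L_xM+2L_u)\sqrt\Lambda\right).
\end{align*}
Since $\Lambda\le K\le M$, this is at most $6\Phi_H$.
\end{proof}

\subsection{From widths to regret}

\begin{lemma}[Chaining with recovery]
\label{lem:chaining}
Suppose $V_k\to0$. For sufficiently large $k_*$, the hierarchical
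controller satisfies
\[
\E[\Reg_T(\Pi)]\le
11\sum_{k\ge0}(k+1)\sqrt{V_k\log(2|\mathcal P_{k+1}|)}
\]
on every fixed sequence obeying~\eqref{eq:lipschitz}.
\end{lemma}

\begin{proof}
We first show that the charges cover the actual cost. Let $x_t^v$ be the
state of a run that follows $(\pi_t^v)_t$ from the start. We claim that
\begin{gather*}
\E\,c_t(x_t(\pi_t^v),u_t(\pi_t^v))=F_t(v),\qquad
\E|x_t^v-x_t(\pi_t^v)|\le E_t(v),\\
\E|x_{t+1}(\pi_{t+1}^v)-x_{t+1}(\pi_t^v)|\le Z_t(v).
\end{gather*}
These statements hold at the leaves. We proceed upward, using the
independence of the selections at $v$ from those below it. The identity
for $F_t$ is immediate. The jump in the last statement equals that of
the selected child unless $v$ switches, in which case it is at most
$D_{t+1}(v)$. For the state error, Lemma~\ref{lem:tracking}(a) gives the
bound $D_t(v)$. With $i=i_t^v$, parts (a) and (c), applied after the
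last switch at $v$, also give
\[
|x_t^v-x_t^i|\le\sum_{s<t}\omega_{s,t}
\mathbf1\{i_{s+1}^v\ne i_s^v\}D_{s+1}(v).
\]
If there has been no switch, the two runs coincide. Adding
$|x_t^i-x_t(\pi_t^i)|$ and taking expectations proves the claim.
Lemma~\ref{lem:tracking}(b) and~\eqref{eq:lipschitz} now give
\begin{equation}
\label{eq:cover}
\E[J_T^{\mathrm{on}}]\le\sum_{t=1}^TA_t(\mathrm{root}).
\end{equation}

Next we prove, again from the leaves upward, that a node of depth $k$
satisfies
\begin{equation}
\label{eq:range}
L_uZ_t(v)\le3G_t(v)\sum_{j\ge k}\gamma_j\le G_t(v).
\end{equation}
If this holds for the children of $v$, each of the three terms of
$A_t(i)$ varies by at most $G_t(v)$ among them. Hence
$\mu_{t+1}^v(i)\ge\mu_t^v(i)\exp(-3\eta_kG_t(v))$, and
$q_t(v)\le3\eta_kG_t(v)$. The test in~\eqref{eq:hedge} then gives
$L_uq_t(v)D_{t+1}(v)\le3\gamma_kG_t(v)$, proving~\eqref{eq:range}.

Fix $v$ of depth $k$ and a child $i$, and omit the argument $v$ from
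$G_t$ and $D_t$. Exponential weights with step size $\eta$, $n$ experts,
and loss range $r_t$ in round $t$ has regret at most
$\eta^{-1}\log n+(\eta/8)\sum_tr_t^2$
\cite[proof of Theorem~2.2]{plg}. Apply this to the rounds in which $v$
updates. Any other round contributes at most
$3G_t\le18(k+1)^2\eta_kL_uG_tD_{t+1}$. By the definitions of $E_t$ and
$Z_t$,
\[
\sum_t\Bigl(A_t(v)-\sum_j\mu_t^v(j)A_t(j)\Bigr)
\le3\eta_k\sum_tG_t(L_xN_t+L_u)D_{t+1}.
\]
Together these estimates yield
\begin{align*}
\sum_t\bigl(A_t(v)-A_t(i)\bigr)
&\le\frac{\log|\mathcal P_{k+1}|}{\eta_k}+21(k+1)^2\eta_kV_k\\
&\le10(k+1)\sqrt{V_k\log(2|\mathcal P_{k+1}|)}.
\end{align*}
For $\pi\in\Pi$, sum along the path to the leaf whose cell contains
$\pi$, and use~\eqref{eq:cover}. By Cauchy--Schwarz, the total costs of
$\pi$ and that leaf differ by at most $\sqrt{TV_{k_*}}$, which tends to
zero as $k_*$ grows.
\end{proof}

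\subsection{Partitioning the monotone rules}

Fix $k\ge1$ and put
\[
n=8^k,\qquad\delta=\frac Sn,\qquad\kappa=\frac S{n^2},\qquad
\sigma=\frac M{n^4},\qquad
\varepsilon=\min\left\{1,\frac1n+\kappa\right\}.
\]
Since $S\ge1$, we have $\varepsilon\le2\delta$ and
$\varepsilon^2\le4\kappa$. The \emph{record} of $\pi\in\F$ at level $k$
consists of three lists.
\begin{enumerate}
\item[(R1)] The values $\min\{h_\pi(i\delta),1\}$, $0\le i\le n$, rounded
down to multiples of $n^{-2}$.
\item[(R2)] The values $\min\{h_\pi(i\delta),2S/\sigma\}$, $0\le i\le n$,
rounded down to multiples of $\delta/M$.
\item[(R3)] The values $g_\pi(\lambda)$, rounded down to multiples of
$\kappa$, for $\lambda\in\{0,1/n,\ldots,1\}$ and for each endpoint
$\lambda$ of an interval in the family $\mathcal I$ defined next.
\end{enumerate}
Call the grid points $jS4^{-k}$, $0\le j\le4^k$, \emph{coarse}. The
family $\mathcal I$ consists of the closed dyadic intervals
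$I\subseteq[0,1]$ with $|I|\ge n^{-2}$ that either have $|I|\ge4^{-k}$
or lie within distance $5|I|$ of the entry of (R1) at some coarse point.
It is determined by (R1). There are $6k+1$ possible lengths, so
$|\mathcal I|\lesssim k4^k\le n$. A record thus has $O(n)$ entries, each
with at most $2n^5+1$ possible values. The logarithm of the number of
records is $O(k8^k)$.

In the next two lemmas, $D_t$ is computed over a set of policies with a
common record, and $\pi,\pi'$ range over that set.

\begin{lemma}[State diameter]
\label{lem:state}
For $t\le T$, $D_t\le2\delta+\min\{S,\sigma\bar h_t\}$.
\end{lemma}

\begin{proof}
Write $f,h,x_t$ for the maps and state of $\pi$, and
$\tilde f,\tilde h,\tilde x_t$ for those of $\pi'$. Let $\chi_t$ be the
result of applying $f$ to $x_t$ exactly $j=\lfloor\sigma\rfloor$ times.
The successive decrements $h(x_t),h(f(x_t)),\ldots$ are nonincreasing
and sum to at most $S$. Hence
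\begin{equation}
\label{eq:shift}
\chi_t\ge x_t-\sigma\bar h_t,\qquad
h(\chi_t)\le\frac S{j+1}\le\frac S\sigma.
\end{equation}
The iterates of $f$ are nondecreasing and $1$-Lipschitz and commute with
$f$. Consequently $\chi_{t+1}\le\min\{S,f(\chi_t)+w_t\}$.

We show by induction that
\[
\chi_t-\tilde x_t\le b_t:=\delta+\frac\delta M\sum_{i=0}^{t-2}\alpha^i
\le2\delta.
\]
Since $\alpha b_t+\delta/M\le b_{t+1}$, it suffices to prove
$f(\chi_t)-\tilde f(\tilde x_t)\le\alpha b_t+\delta/M$. This is clear if
$\chi_t\le b_t$. Otherwise, choose a grid point
$a\in[\chi_t-b_t,\chi_t]$. Both $h(a)$ and $\delta/M$ are at most
$S/\sigma$, so (R2) gives $\tilde h(a)\le h(a)+\delta/M$. Using
$\tilde x_t\ge\chi_t-b_t$,
\[
f(\chi_t)-\tilde f(\tilde x_t)
\le[f(\chi_t)-f(a)]+\frac\delta M+[\tilde f(a)-\tilde f(\chi_t-b_t)]
\le\alpha b_t+\frac\delta M.
\]
The lemma follows from~\eqref{eq:shift} and $D_t\le S$.
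\end{proof}

Let $\Gamma_t$ be the diameter of the outflows $h_\pi(x_t(\pi))$ over
the same set. Neither $D_t$ nor $\Gamma_t$ need be small. However, a
large outflow difference draws the states together, and this limits the
sum of their products.

\begin{lemma}[Dissipation]
\label{lem:energy}
For $t\le T$, both $\Gamma_t$ and $D_{t+1}$ are at most
$D_t+\varepsilon$. Moreover,
\[
\sum_{t=1}^TD_t\Gamma_t\lesssim kTSn^{-4/3}.
\]
\end{lemma}

\begin{proof}
\emph{A pair of policies.}
Put $x=x_t(\pi)$, $x'=x_t(\pi')$, $d=x-x'$, and
$r=h_{\pi'}(x')-h_\pi(x)\le1$. Then $d+r=f_\pi(x)-f_{\pi'}(x')$, so
$x_{t+1}(\pi)-x_{t+1}(\pi')\le[d+r]_+$. We claim that
\begin{equation}
\label{eq:near}
r\le\varepsilon+[-d]_+,\qquad\text{and}\qquad
dr\le\kappa\quad\text{if }d\ge0.
\end{equation}
Assume $r>0$, and let $\lambda$ be the largest multiple of $1/n$
strictly below $h_{\pi'}(x')$. By (R3),
$x'>g_{\pi'}(\lambda)\ge g_\pi(\lambda)-\kappa$. Thus
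$h_\pi(x)\ge\lambda-\kappa-[-d]_+$, which gives the first claim. For the
second there are three cases. If $r>1/n$, then $h_\pi(x)<\lambda$, so
$x<g_\pi(\lambda)$ and $d\le\kappa$. If $d\ge\delta$, then $[x',x]$
contains a grid point, and (R1) gives $r\le n^{-2}$. Otherwise
$dr\le\delta/n$. Each case gives $dr\le\kappa$. The bounds on $\Gamma_t$
and $D_{t+1}$ follow from the first part of~\eqref{eq:near}.

\emph{A fixed interval.}
Say that round $t$ \emph{crosses} $I=[\lambda,\lambda']$ if one outflow
in that round is below $\lambda$ and another is above $\lambda'$. We
prove that every $I\in\mathcal I$ satisfies
\begin{equation}
\label{eq:crossing}
|I|\sum_{t\text{ crosses }I}D_t\le17\kappa T.
\end{equation}
Let $c=\inf_\pi g_\pi(\lambda')-\sup_\pi g_\pi(\lambda)$. By (R3), the
offset $o=g_\pi(\lambda')-g_{\pi'}(\lambda)-c$ of each pair lies in
$[0,2\kappa]$. Define
\begin{gather*}
Y_t^+=\sup_\pi\bigl(x_t(\pi)-g_\pi(\lambda')\bigr),\qquad
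Y_t^-=\inf_\pi\bigl(x_t(\pi)-g_\pi(\lambda)\bigr),\\
P_t=[Y_t^+-Y_t^-+c]_+=\sup_{\pi,\pi'}[d-o]_+.
\end{gather*}
Then $P_1=0$, $D_t\le P_t+2\kappa$, and
$P_{t+1}\le\sup_{\pi,\pi'}[d+r-o]_+$. If $r\le0$, the last bracket is at
most $P_t$. If $r>0>d$, it is at most $\varepsilon$. If $r>0$ and
$d\ge0$, its square is at most $P_t^2+2dr+r^2$. By~\eqref{eq:near} and
$\varepsilon^2\le4\kappa$, every round therefore satisfies
\begin{equation}
\label{eq:rise}
P_{t+1}^2\le P_t^2+6\kappa.
\end{equation}

In a crossing round, $Y_t^-\le0\le Y_t^+$. For every pair,
\eqref{eq:pivot} then gives
\[
f_\pi(x)\le g_\pi(\lambda')-\lambda'+Y_t^+,\qquad
f_{\pi'}(x')\ge g_{\pi'}(\lambda)-\lambda+Y_t^-.
\]
Hence $P_{t+1}\le[P_t-|I|]_+$. If $P_t\ge|I|$, it follows that
$|I|P_t\le P_t^2-P_{t+1}^2$. If $P_t<|I|$, then $P_{t+1}=0$ and $P_t<1$,
and the inequality $|I|\le\Gamma_t\le P_t+2\kappa+\varepsilon$ gives
$|I|P_t\le2P_t^2+3\kappa$. In both cases,
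\[
|I|D_t\le2(P_t^2-P_{t+1}^2)+5\kappa.
\]
By~\eqref{eq:rise}, the total decrease of $P_t^2$ is at most
$6\kappa T$. This proves~\eqref{eq:crossing}.

\emph{Summing over intervals.}
If $\Gamma_t>0$, round $t$ crosses a dyadic interval $I$ with
$|I|\ge\Gamma_t/4$. When $I\in\mathcal I$, use
$D_t\Gamma_t\le4|I|D_t$. When $|I|<n^{-2}$, we have
$D_t\Gamma_t\le4\kappa$. In the remaining case, $I\notin\mathcal I$ and
$n^{-2}\le|I|<4^{-k}$. Then $D_t\le S4^{-k}$. Otherwise a coarse point
would lie between two of the states, and its entry in (R1) would be
within $\Gamma_t+n^{-2}\le5|I|$ of $I$. Thus
$D_t\Gamma_t\le4S16^{-k}$ whenever $I\notin\mathcal I$, and
\[
\sum_tD_t\Gamma_t\le4TS16^{-k}+68|\mathcal I|\kappa T
\lesssim kTS16^{-k}=kTSn^{-4/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
We construct nested partitions of $\F$ with
\begin{equation}
\label{eq:partitions}
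\log(2|\mathcal P_k|)\lesssim(k+1)8^k,
\qquad V_k\lesssim(k+1)8^{-7k/6}\Phi_\F^2.
\end{equation}
Lemma~\ref{lem:chaining} then proves the theorem, because
$\sum_k(k+1)^28^{-k/12}<\infty$. Two policies will share a cell of
$\mathcal P_k$ when their records agree at levels $1,\ldots,k$.

Suppose first that $\alpha<1/2$, so $M\le2$. Here we use a simpler
record: the values $\pi(i\delta)$ rounded down to multiples of
$\alpha\delta$. There are at most $(n+1)^{n+1}$ records. Policies with a
common record differ uniformly by at most $2\alpha\delta$. Both
$D_{t+1}$ and $U_t$ are then at most $\alpha D_t+2\alpha\delta$, and
hence at most $4\alpha\delta$. Now~\eqref{eq:crude}
gives~\eqref{eq:partitions}, with $\epsilon=\alpha S$ at the root.

For $\alpha\ge1/2$, use the records (R1)--(R3), whose number was bounded
above. Fix a cell at level $k\ge1$, and put
\[
\bar D_t=D_t+\varepsilon\le4\delta+\min\{S,\sigma\bar h_t\}
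\le\Delta:=4\delta+\min\{S,\sigma\}.
\]
Since $\pi(x)=h_\pi(x)-(1-\alpha)x$ on $[0,S]$, we have
$U_t\le\bar h_t$ and $U_t\le\Gamma_t+D_t/M\le2\bar D_t$. Also
$D_{t+1}\le\bar D_t$ and $N_t\ge1$. The sum in~\eqref{eq:width} is thus
at most three times
\begin{equation}
\label{eq:four}
L_x^2\sum_tN_t\bar D_t^2+L_u^2\sum_t\bar D_tU_t
+L_xL_u\Bigl(\sum_t\bar D_t^2+\sum_tN_t\bar D_tU_t\Bigr).
\end{equation}
We bound the four sums in order.

By Lemma~\ref{lem:fast}, the sum of $\min\{S,\sigma\bar h_t\}^2$ over a
window is at most
$S^2\int_0^\infty\min\{1,4\sigma/s\}^2\,ds=8\sigma S^2$.
Lemma~\ref{lem:tracking}(d) gives
\[
\sum_tN_t\bar D_t^2\lesssim T(M\delta^2+\sigma S^2)\lesssim TMS^2n^{-2}.
\]

From $2\varepsilon\Gamma_t\le\varepsilon^2+\bar D_t\Gamma_t$ we get
$\bar D_t\Gamma_t\le2D_t\Gamma_t+\varepsilon^2$. Moreover,
$\Delta^2/M\lesssim(\delta^2+S\sigma)/M\lesssim\kappa$.
Lemma~\ref{lem:energy} therefore gives
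\begin{equation}
\label{eq:action}
\sum_t\bar D_tU_t\le\sum_t\bar D_t\Gamma_t+\frac{T\Delta^2}M
\lesssim kTSn^{-4/3}.
\end{equation}

The third sum is at most
$T\Delta^2\lesssim T(\delta^2+S^{3/2}\sigma^{1/2})
\lesssim TS^{3/2}M^{1/2}n^{-2}$.

For the fourth, let $\beta=M/S$. Lemmas~\ref{lem:fast}
and~\ref{lem:tracking}(d) give
\begin{equation}
\label{eq:harmonic}
\sum_tN_t\bar h_t\le16T\sum_{1\le j\le2M}\min\{1,4S/j\}
\lesssim TS(1+\log\beta).
\end{equation}
Using either~\eqref{eq:action} with $N_t\le16M$, or~\eqref{eq:harmonic}
with $\bar D_tU_t\le\Delta\bar h_t$, we obtain
\[
\frac{\sum_tN_t\bar D_tU_t}{TS^{3/2}M^{1/2}}
\lesssim\min\left\{k\sqrt\beta\,n^{-4/3},\
\frac\Delta S\cdot\frac{1+\log\beta}{\sqrt\beta}\right\}.
\]
If $\beta\le n^3$, then $\Delta\le5S/n$ and $1+\log\beta\lesssim k$, so
the geometric mean of the two entries is $O(kn^{-7/6})$. If
$\beta>n^3$, then $\Delta\le5S$, and the second entry is
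$O(\beta^{-7/18})=O(n^{-7/6})$. Substitution in~\eqref{eq:four}
proves~\eqref{eq:partitions} for $k\ge1$.

At the root, \eqref{eq:four} applies with $\bar D_t=S$. The required
bound follows from $U_t\le\bar h_t\le1$, $N_t\le16M$,
\eqref{eq:harmonic}, and $1+\log\beta\lesssim\sqrt\beta$.
\end{proof}

\subsection{SDAC comparison under overflow}

\begin{corollary}[Both classes at every capacity]
\label{cor:union}
For every $B\in[1,\infty]$, there is a hierarchical controller such
that, on every fixed sequence satisfying~\eqref{eq:lipschitz},
\[
\E[\Reg_T(\CI\cup\F)]\lesssim\alpha(L_x+L_u)M\sqrt{ST}
\le\alpha(L_x+L_u)M^{3/2}\sqrt T.
\]
\end{corollary}

\begin{proof}
Let $A=\sum_{j=1}^{T-1}\alpha^j\le\alpha M$. Associate with $m\in\CI$
the nondecreasing function $Y:[0,A]\to[0,1]$ that takes the values
$y_1,\ldots,y_{T-1}$ on consecutive intervals of lengths
$\alpha,\ldots,\alpha^{T-1}$. At level $k\ge1$, put
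$n=\lceil M/S\rceil8^k$ and record $\lfloor nY(iA/n)\rfloor$ for
$0\le i\le n$. Records are nondecreasing, so there are at most
$\binom{2n+1}n\le4^n$ of them. Two functions with the same record
$(r_i)$ have $L^1$ distance at most
\[
\frac An\sum_{i=1}^n\frac{r_i-r_{i-1}+1}n
\le\epsilon:=\frac{2\alpha M}n\le2\alpha S8^{-k}.
\]

Write $\Delta$ for the difference between two such policies. Then
$|\Delta\widehat z_t|\le\epsilon$, and~\eqref{eq:free} gives
$|\Delta\widehat u_t|\le2\epsilon$. We claim that
$|\Delta x_t-\Delta\widehat z_{t-1}|\le\epsilon$. This holds at $t=1$.
If it holds at $t$, then
\[
\Delta(\alpha x_t-\widehat u_t)
=\Delta\widehat z_t+\alpha(\Delta x_t-\Delta\widehat z_{t-1})
\in[\Delta\widehat z_t-\epsilon,\Delta\widehat z_t+\epsilon].
\]
This interval contains zero. Since $x_{t+1}$ is a nondecreasing
$1$-Lipschitz function of $\alpha x_t-\widehat u_t$, the interval also
contains $\Delta x_{t+1}$. The claim follows, and it gives
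$D_t,U_t\le2\epsilon$.

Below a common root, partition $\CI$ by its records at levels
$1,\ldots,k$, and partition $\F$ as before. By~\eqref{eq:crude}
and~\eqref{eq:partitions},
\[
\log(2|\mathcal P_k|)\lesssim\frac MS(k+1)8^k,\qquad
V_k\lesssim(k+1)8^{-7k/6}\alpha^2(L_x+L_u)^2TMS^2.
\]
Lemma~\ref{lem:chaining} completes the proof.
\end{proof}

\section{Lower bounds and the minimax rates}
\label{sec:lower}

Each construction has deterministic binary arrivals and linear costs.
The costs depend on independent uniform signs $\xi_1,\xi_2,\ldots$,
drawn independently of the controller's randomness. An average over the
signs is at most the worst case, so it gives a lower bound on $\MR$.
Arrivals and costs that are not specified are zero. When blocks of
length $\ell\le T$ are used, there are
$\lfloor T/\ell\rfloor\ge T/(2\ell)$ of them.

Khintchine's inequality~\cite{haagerup} states that
$\E|\sum_na_n\xi_n|\ge\|a\|_2/\sqrt2$ for deterministic $a$. Since
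$\min\{X,Y\}=(X+Y-|X-Y|)/2$,
\begin{equation}
\label{eq:two}
X-Y=\sum_na_n\xi_n\quad\Longrightarrow\quad
\E\min\{X,Y\}\le\E X-\frac{\|a\|_2}{2\sqrt2}.
\end{equation}
In particular, $\MR(\Pi)\gtrsim\|a\|_2$ if $X$ and $Y$ are the costs of
two policies in $\Pi$ and every controller has expected cost at least
$\E X$.

\subsection{State costs and small parameters}

The next lemma adapts the two constructions of Asgari and
Neely~\cite{sdac,cumulative}.

\begin{lemma}[Bounds from the two extreme policies]
\label{lem:basic}
If $\pi^0,\pi^1\in\Pi$, then
$\MR(\Pi)\gtrsim\alpha\sqrt T(L_xS\sqrt M+L_u)$.
\end{lemma}

\begin{proof}
Let $w_t=1$ for odd $t$, and let $c_t=\xi_t(L_xx-L_uu)$. Every
controller and policy has expected cost zero. The coefficient of $\xi_t$
in $J_T(\pi^0)-J_T(\pi^1)$ is at least $\alpha L_u$ for even $t$ and at
least $\alpha L_x$ for odd $t\ge3$. There are at least $T/4$ rounds of
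each kind, so~\eqref{eq:two} gives
$\MR(\Pi)\gtrsim\alpha(L_x+L_u)\sqrt T$. It remains to prove the state
term for $M\ge4$.

Let $b=\lfloor M/4\rfloor$, so that $\alpha^{2b}\ge1-2b/M\ge1/2$. Block
$n$ has $b$ rounds with unit arrivals, one idle round, and $2b$ further
rounds indexed by $j=0,\ldots,2b-1$. In these last rounds the cost is
\[
\frac{L_x}4\alpha^{-j}x\quad(j<b),\qquad
-\frac{L_x}4(1-\xi_n)\alpha^{-j}x\quad(j\ge b).
\]
Let $X_j$ be $\alpha^{-j}$ times the state at index $j$. It is
nonincreasing in $j$, so the block costs at least $L_xb\xi_nX_b/4$.
Because $X_b$ is determined before $\xi_n$ is seen, every controller has
nonnegative expected cost. Policy $\pi^1$ pays zero. Policy $\pi^0$ pays
exactly $L_xb\xi_nX_0/4$, where $X_0$ is deterministic. Using
$\alpha S+1\ge S$, we have $X_0\ge\alpha\min\{S,b/2\}\gtrsim S$.
Thus~\eqref{eq:two} gives
$\MR(\Pi)\gtrsim L_xbS\sqrt{T/b}\gtrsim L_xS\sqrt{MT}$.
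\end{proof}

\subsection{Action costs}

The first two constructions pay a price $\lambda_t\in[0,L_u]$ per unit
withdrawn, so $c_t(x,u)=-\lambda_tu$. Within a block, waiting is a fair
bet. Between blocks, leakage or overflow removes any advantage from
carrying stock forward.

\begin{theorem}[Action-cost lower bounds]
\label{thm:action}
The following bounds hold.
\begin{enumerate}
\item[(a)] If $B\ge M$ and $K\ge4$, then
$\MR(\CH)\gtrsim L_uK\sqrt{T/M}$. If $S\ge8$, then
$\MR(\{\pi^{1/4},\pi^1\})\gtrsim L_uS\sqrt{T/M}$.
\item[(b)] If $S\le M/32$, then
$\MR(\{\pi^{1/8},\pi^{1/4}\})\gtrsim L_u\sqrt{ST}$.
\item[(c)] If $B\ge M$ and $K\ge16$, then
$\MR(\CH)\gtrsim L_u\sqrt{T\log K}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a) Separating blocks by leakage.}
Use blocks of length $\ell=\lceil M\rceil$, with unit arrivals at
positions $1,\ldots,b$. Take $b=\lfloor K/4\rfloor$ for the first claim
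and $b=\lfloor S/8\rfloor$ for the second. The price at position $j$ of
block $n$ is
\[
\frac{L_u}2\alpha^{\ell-j}
\left(1+\frac{\xi_n}2\mathbf1\{j>b+1\}\right).
\]
With $\lambda_{T+1}=0$, the relations $u_t=\alpha x_t-z_t$ and
$x_{t+1}\le z_t+w_t$ give
\begin{equation}
\label{eq:revenue}
\sum_t\lambda_tu_t\le\sum_t\alpha\lambda_{t+1}w_t
+\sum_t(\alpha\lambda_{t+1}-\lambda_t)z_t,
\end{equation}
with equality if nothing overflows. The coefficient of $z_t$ vanishes
except at positions $b+1$ and $\ell$. At position $b+1$ it is
$L_u\alpha^{\ell-b-1}\xi_n/4$, where
$\alpha^{\ell-b-1}\ge(1-1/M)^{M-1}\ge1/3$, and $z_t$ is chosen before
$\xi_n$ is seen. At position $\ell$ it is nonpositive. This is clear for
the last block. If another block follows, then $M=\tau$ and
$\alpha^\ell\le1/2$, so $\alpha\lambda_{t+1}\le L_u/4\le\lambda_t$.
Thus no controller has greater expected revenue than $\pi^1$, whose
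residual is always zero.

Suppose a second comparator never overflows, has residual at least $b/2$
at position $b+1$, and has residual zero at position $\ell$. Then
\eqref{eq:two} and~\eqref{eq:revenue} give regret
$\gtrsim L_ub\sqrt{T/M}$. For $\CH$, use the policy with $m_{b+1}=1$.
Its residual at position $b+1$ is $\sum_{i=1}^b\alpha^i\ge b/2$, and it
empties at position $2b+1\le\ell$. For the second claim, use
$\pi^{1/4}$. Its stock is at most $b\le S$, and its outflow is at most
$1/4+b/M\le3/8$. Its residual at position $b+1$ is therefore at least
$5b/8$, and it empties by position $5b+1\le\ell$.

\emph{(b) Separating blocks by overflow.}
Let $b=\lceil S\rceil\le2S$. Then $10b\le T$ and $\alpha^{8b}\ge1/2$.
Block $n$ has $2b$ rounds with unit arrivals, followed by $8b$ selling
rounds. The price in the $j$th selling round is
\[
\lambda^{(j)}=\frac{L_u}2\alpha^{8b-j}\bigl(1+\xi_n\mathbf1\{j>b\}\bigr).
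\]
Indexing states and residuals in the same way, the revenue from the
block equals
\[
\frac{L_u}2\alpha^{8b}x^{(1)}+\frac{L_u}2\alpha^{7b}\xi_nz^{(b)}
-\lambda^{(8b)}z^{(8b)}.
\]
Its expectation is at most $L_u\alpha^{8b}S/2$ for every controller.
Both comparators have outflow at most $1/4+S/M\le9/32$, so they fill the
store and have $x^{(1)}=S$. Both have $z^{(8b)}=0$, because $b\ge S$.
They therefore attain the maximal expected revenue. They also have
$z^{(b)}\ge S-9b/32>0$, so they withdraw at their full rates in the
first $b$ selling rounds. Their values of $z^{(b)}$ differ by
$\frac18\sum_{i=0}^{b-1}\alpha^i\ge b/16$. By~\eqref{eq:two}, the regret
is $\gtrsim L_ub\sqrt{T/b}\ge L_u\sqrt{ST}$.

\emph{(c) Identifying a delay.}
Let $d=\lfloor\frac12\log_2K\rfloor$ and use $d$ stages of length
$\lfloor T/d\rfloor$. In stage $j\in\{1,\ldots,d\}$, set $w_t=1$ exactly
when $(t\bmod2^j)<2^{j-1}$. The first $2^d$ rounds of a stage have zero
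cost. The others are \emph{active} and have cost $L_u\xi_tu$. Since
$d2^d\le K/2\le T/2$ and $T\ge4d$, each stage has at least $T/(4d)$
active rounds. Every controller has expected cost zero.

For $1\le i\le2^d$, the policy with $m_i=1$ pays
$L_u\alpha^i\sum_j\Sigma_j(i)$, where $\Sigma_j(i)$ is the sum of
$\xi_tw_{t-i}$ over the active rounds of stage $j$. This sum depends
only on $i$ modulo $2^j$. A residue class modulo $2^{j-1}$ splits into
two classes modulo $2^j$, whose values of $w_{t-i}$ are complementary in
every active round of the stage. Starting from all delays, keep at each
stage the half with the smaller $\Sigma_j$, and let $i_*$ be the final
survivor. The class entering stage $j$ is independent of that stage's
signs. Applying~\eqref{eq:two} conditionally gives
\[
\E\sum_j\Sigma_j(i_*)\le-\frac d{2\sqrt2}\sqrt{\frac T{4d}}.
\]
Finally, $\alpha^{i_*}\ge1-\sqrt K/M\ge1/2$, and $\pi^0$ pays zero. The
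best comparator therefore pays at most $(L_u/2)\sum_j\Sigma_j(i_*)$,
whatever the sign of this sum. The regret is $\gtrsim L_u\sqrt{Td}$.
\end{proof}

\subsection{Matching minimax rates}

\begin{theorem}[Sharp dependence on all parameters]
\label{thm:minimax}
There are absolute constants $c,C>0$ such that the following hold for
all $T\ge3$, $\alpha\in(0,1]$, and $L_x,L_u\ge0$, with $\Phi_H$ and
$\Phi_\F$ as in~\eqref{eq:rateH} and~\eqref{eq:rateF}.
\begin{enumerate}
\item[(a)] If $B\ge M$ and $1\le H\le\infty$, then
\[
c\,\Phi_H\le\MR(\CH)\le6\,\Phi_H.
\]
\item[(b)] If $1\le B\le\infty$ and
$\{\pi^0,\pi^{1/8},\pi^{1/4},\pi^1\}\subseteq\Pi\subseteq\F$, then
\[
c\,\Phi_\F\le\MR(\Pi)\le C\,\Phi_\F.
\]
This remains true if the costs are required only to
satisfy~\eqref{eq:lipschitz}.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorems~\ref{thm:sdac} and~\ref{thm:feedback} give the upper bounds.
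Each rate is a sum of at most three terms, so it suffices to bound the
regret below by each term separately. Lemma~\ref{lem:basic} supplies the
state terms; in (a), $S=M$. It also supplies the action terms in (a)
when $K<16$ and in (b) when $S<8$. For $K\ge16$, use
Theorem~\ref{thm:action}(a) and (c). For $S\ge8$, use
Theorem~\ref{thm:action}(b) if $S\le M/32$. If $S>M/32$, use
Theorem~\ref{thm:action}(a) and $S/\sqrt M\ge\sqrt{S/32}$.
\end{proof}

For fixed $L_x,L_u>0$ and $\alpha\in[1/2,1)$, part (a) reduces to the
rate $\Theta(\sqrt T M^{3/2})$ of~\cite{cumulative}. By
Corollary~\ref{cor:union}, the larger class $\CI\cup\F$ has that same
minimax rate when $B\ge M$.

\section{Conclusion}

State and action costs contribute separately to the regret of storage
control. Against SDAC policies without overflow, the state term is
independent of policy memory, while the action term pays both for
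identifying a delay and for maintaining a leaking reserve. Against
monotone feedback rules, the minimax regret is
$\Theta(\alpha\sqrt T(L_xS\sqrt M+L_u\sqrt S))$ at every capacity
$B\ge1$, and four constant-rate rules already force this order. Two
questions are left open. One is whether an efficient controller attains
this rate. The other is the rate against SDAC policies under overflow,
where, for fixed positive cost constants, Lemma~\ref{lem:basic} and
Corollary~\ref{cor:union} differ by a factor of order $\sqrt{M/S}$.

\begin{thebibliography}{99}

\bibitem{agarwal}
N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade, and K.~Singh.
Online control with adversarial disturbances. In \emph{ICML}, 2019.

\bibitem{sdac}
K.~Asgari and M.~J. Neely.
Online constrained control of storage systems via simplex
disturbance-action policies. arXiv:2609.07690, 2026.

\bibitem{cumulative}
K.~Asgari and M.~J. Neely.
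Optimal regret for online storage control via cumulative policies.
arXiv:2609.21262, 2026.

\bibitem{ball}
K.~Ball, E.~A. Carlen, and E.~H. Lieb.
Sharp uniform convexity and smoothness inequalities for trace norms.
\emph{Inventiones Mathematicae}, 115, 1994.

\bibitem{bendavid}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
Agnostic online learning. In \emph{COLT}, 2009.

\bibitem{chaining}
N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, and S.~Gerchinovitz.
Algorithmic chaining and the role of partial feedback in online
nonparametric learning. In \emph{COLT}, 2017.

\bibitem{plg}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem{gaillard}
P.~Gaillard and S.~Gerchinovitz.
A chaining algorithm for online nonparametric regression.
In \emph{COLT}, 2015.

\bibitem{geulen}
S.~Geulen, B.~V\"ocking, and M.~Winkler.
Regret minimization for online buffering problems using the weighted
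majority algorithm. In \emph{COLT}, 2010.

\bibitem{haagerup}
U.~Haagerup. The best constants in the Khintchine inequality.
\emph{Studia Mathematica}, 70, 1981.

\bibitem{huang}
L.~Huang and M.~J. Neely.
Utility optimal scheduling in energy-harvesting networks.
\emph{IEEE/ACM Transactions on Networking}, 21, 2013.

\bibitem{koren}
T.~Koren, R.~Livni, and Y.~Mansour.
Bandits with movement costs and adaptive pricing. In \emph{COLT}, 2017.

\bibitem{kruk}
\L.~Kruk, J.~Lehoczky, K.~Ramanan, and S.~Shreve.
An explicit formula for the Skorokhod map on $[0,a]$.
\emph{Annals of Probability}, 35, 2007.

\bibitem{kumar}
R.~Kumar, S.~Dean, and R.~Kleinberg.
Online convex optimization with unbounded memory.
In \emph{NeurIPS}, 2023.

\bibitem{nakamura}
M.~Nakamura, K.~Ito, and H.~Ishii.
Online switching control as learning with experts.
arXiv:2611.18352, 2026.

\bibitem{shaviv}
D.~Shaviv and A.~\"Ozg\"ur.
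Universally near optimal online power control for energy harvesting
nodes. \emph{IEEE Journal on Selected Areas in Communications}, 34, 2016.

\bibitem{vladimirov}
A.~A. Vladimirov.
Nonstationary dissipative evolution equations in a Hilbert space.
\emph{Nonlinear Analysis}, 17, 1991.

\bibitem{xu}
Y.~Xu. Online control via counterfactual tracking.
arXiv:2607.13029, 2026.

\bibitem{yang}
S.~Yang and J.~Chen.
A maximin optimal online power control policy for energy harvesting
communications. arXiv:1912.02028, 2019.

\end{thebibliography}

\end{document}
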